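# The price of an independent regularization variable: exact rates of a smoothing Newton method for generic P₀-LCP

Claude

*Autonomous unpublished manuscript*

**Abstract** Ma's smoothing and regularization Newton method drives its residual to zero on every P₀ complementarity problem, solvable or not. We ask how fast it does so, and what it pays for treating the regularization parameter ε as an independent variable. Consider a linear complementarity problem with any P₀-matrix of order $n$ and a vector $q$ outside finitely many hyperplanes. The answer depends on the pole order $m\le n$ of the Tikhonov path. If $m=0$, the problem is solvable and the residual converges quadratically. If $m\ge1$, there is no solution, and with Ma's parameter values the residual has exact order $k^{-1/(2m-1)}$. Other line search parameters can produce a second exponent, which we compute and which depends on the backtracking ratio. Putting the new value of ε into the Newton matrix makes the residual converge quadratically for every $m$. For arbitrary $q$, the original method has residual $O(k^{-1/(4n)})$, and exponents of order $1/n$ occur even on solvable problems. We also construct a solvable smooth monotone problem on which, for suitable initial data, the residual converges superlinearly while the distance to the solution set tends to infinity.

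**Keywords** Linear complementarity problem · P₀-matrix · Smoothing and regularization Newton method · Tikhonov path · Global convergence rate · Quadratic convergence

## 1 Introduction

Given a continuously differentiable $F:R^n\to R^n$, the complementarity problem asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1.1}$$

Its solution set is denoted by $S$. When $F(x)=Mx+q$, we call it LCP$(M,q)$.

**Definition 1.1** A square matrix is a *P₀-matrix* if none of its principal minors is negative, and a *P-matrix* if all of them are positive.

Ma [1] solves (1.1) by a damped Newton method for the equation $H(z)=0$, where $z=(\varepsilon,\mu,x)$ and

$$H(z)=(\varepsilon,\mu,\Phi(z)),\qquad \Phi_i(z)=\phi(\mu,x_i,F_i(x)+\varepsilon x_i),\qquad \phi(\mu,a,b)=a+b-\sqrt{a^2+b^2+2\mu^2}.$$

The regularization parameter ε is one of the Newton variables, and [1] presents this as a simplification. The device appears earlier in Sun [2] and H.-D. Qi [3], and the globalization comes from [4, 5].

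By Theorem 4.2(a) of [1], the residual $h_k=\|H(z^k)\|$ tends to zero for every P₀-function, with no hypothesis on $S$. Hence the stopping test $h_k\le\tau$ is always passed eventually. The rate theorem of [1], however, needs $S$ to be nonempty and bounded, together with a nonsingularity condition. This raises our question. *How long does the method take without those hypotheses, and how much of that time is due to the independent variable ε?*

The rates that we know from the literature require more than the P₀ property. Burke and Xu prove global linear convergence for P₀ and R₀ matrices under a nondegeneracy condition [6], and a complexity bound for P-matrices [7]. Complexity bounds are also known for monotone LCP [8] and for symmetric cone programs [9]. The local rates in [10] need nonsingularity, or monotonicity with strict complementarity. For P₀ problems the Tikhonov path, formed by the solutions of the regularized problems, has been studied in [11, 12]. It can be unbounded even when $S\ne\emptyset$.

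We prove the following results. In the first four, $F(x)=Mx+q$ and $M$ is a P₀-matrix.

1. For generic $q$, the pole order $m$ of the Tikhonov path governs the rate (Theorem 5.1). If $m=0$, the residual converges quadratically. If $m\ge1$, then $S=\emptyset$ and $h_k\varepsilon_k^{m-1}\asymp1/k$. With the parameters of [1], the stopping test then takes $\asymp\tau^{-(2m-1)}$ iterations. For any parameters, the exponent is one of two explicit numbers.
2. For every $q$, the test takes $O(\tau^{-4n})$ iterations (Theorem 4.1). Every $m\le n$ occurs. For $n\ge4$, the count $\tau^{-(2n-3)}$ occurs on a solvable problem (Examples 6.1 and 6.2).
3. For generic $q$ with $m\ge1$ and small $\eta>0$, the method needs at least $c\,\eta^{1/2-m}$ iterations to reach residual η on the uniquely solvable problem LCP$(M+\eta I,q)$ (Theorem 5.2).
4. For generic $q$, using the new value of ε in the Newton matrix reduces the count to $O(\log\log(1/\tau))$, uniformly for small $\eta\ge0$ (Theorem 5.3).
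5. On a solvable, monotone and Lipschitz continuous nonlinear problem, the iterates can diverge (Example 6.3). Sun [2] proved that they stay bounded when the forcing term of his method is linear in the residual. The example shows that this fails for each of his larger exponents.

For positive semidefinite $M$ one has $m\le1$, so the dependence of the exponent on $m$ and on the line search appears only beyond the monotone class. The change in item 4 is not new in itself, since it amounts to treating ε as a continuation parameter; compare the steps of [13] for monotone cone programs. Our contribution there is the quadratic rate along an unbounded P₀ path. Fast convergence on infeasible nonlinear programs was studied in [14].

Section 2 collects the tools and Sect. 3 states the algorithms. Sections 4 and 5 treat arbitrary and generic $q$, respectively. Section 6 gives examples, and Sect. 7 lists what remains open.

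We write $N=\{1,\dots,n\}$, $e_i$ for the unit vectors and $\|\cdot\|$ for the Euclidean norm. The letters $c,C$ denote positive constants that may change from line to line. The relation $a_k\asymp b_k$ means $cb_k\le a_k\le Cb_k$ for all large $k$.

## 2 Preliminaries

Until Sect. 6, let $F(x)=(M+\eta I)x+q$, where $M$ is a P₀-matrix and $0\le\eta\le1$. The constants in Sects. 2 and 3 do not depend on η. After that, $\eta=0$ except in Theorems 5.2 and 5.3.

For $z=(\varepsilon,\mu,x)$ with $\varepsilon,\mu>0$, put

$$t=\varepsilon+\eta,\qquad y=(M+tI)x+q,\qquad h=\|H(z)\|,\qquad r_i=\sqrt{x_i^2+y_i^2+2\mu^2}.$$

Let $X=x-\Phi(z)$ and $Y=y-\Phi(z)$. Direct calculation gives

$$X_i=r_i-y_i>0,\qquad Y_i=r_i-x_i>0,\qquad X_iY_i=\mu^2+\tfrac12\Phi_i^2\le h^2. \tag{2.1}$$

The gradient of $\phi$ at $(\mu,x_i,y_i)$ is $(-2\mu,Y_i,X_i)/r_i$. Accordingly, set $v_i=-2\mu/r_i$, $D_1=\mathrm{diag}(Y_i/r_i)$ and $D_2=\mathrm{diag}(X_i/r_i)$. The diagonal entries of $D_1$ and $D_2$ lie in $(0,2)$, and those of $D_1+D_2$ are at least $2-\sqrt2$.

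**Lemma 2.1** *Let $p=(\mu,a,b)$ with $\mu>0$, and let $r=\sqrt{a^2+b^2+2\mu^2}$. Suppose that $p^+=(\mu^+,a^+,b^+)$ satisfies $\phi(p)+\nabla\phi(p)^T(p^+-p)=0$. Then $\nabla\phi(p)^Tp^+=0$. If $\lambda\in[0,1]$ and $L:=(1-\lambda)r+\lambda(a^++b^+)>0$, then*

$$|\phi(p+\lambda(p^+-p))-(1-\lambda)\phi(p)|\le 2\lambda^2\,|(\mu^+)^2-a^+b^+|/L .$$

*Proof* The first assertion follows from Euler's identity $\phi(p)=\nabla\phi(p)^Tp$. It can be written as $2\mu\mu^++aa^++bb^+=r(a^++b^+)$. Let $R$ be the square root occurring in $\phi(p+\lambda(p^+-p))$. Expanding gives $R^2=L^2+2\lambda^2((\mu^+)^2-a^+b^+)$. The quantity to be estimated is $|L-R|\le|L^2-R^2|/L$. □

For $t>0$, $M+tI$ is a P-matrix, so LCP$(M+tI,q)$ has exactly one solution $x(t)$ [15, Theorem 3.3.7]. The curve $x(t)$ is the *Tikhonov path*.

For $B\subseteq N$, let $C_B(t)$ have $i$th column $-(M+tI)e_i$ if $i\in B$, and $e_i$ otherwise. Put $\bar C_B=C_{N\setminus B}$. Given a pair $(x,y)$, set $(w_i,\bar w_i)=(x_i,y_i)$ for $i\in B$ and $(w_i,\bar w_i)=(y_i,x_i)$ otherwise. Then

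$$y-(M+tI)x=C_B(t)w+\bar C_B(t)\bar w. \tag{2.2}$$

The same rearrangement of $(X,Y)$ is denoted by $(W,\bar W)$.

Each row of $C_B(t)^{-1}$ is a nonzero rational function of $t$. Hence, as $t\downarrow0$,

$$e_i^TC_B(t)^{-1}=t^{-m_{B,i}}\big(\ell_{B,i}^T+O(t)\big),\qquad \ell_{B,i}\ne0, \tag{2.3}$$

and this expansion may be differentiated. The integer $m_{B,i}$ is nonnegative because $C_B(t)$ is bounded. It is at most $n$ because $|\det C_B(t)|\ge t^{|B|}$.

**Definition 2.1** The vector $q$ is *generic* if there is a set $B$ such that $\omega_i:=\ell_{B,i}^Tq>0$ for all $i\in N$. We then fix this $B$, write $m_i=m_{B,i}$, and call $m=\max_{i\in B}m_i$ the *pole order*, with $m=0$ if $B=\emptyset$.

Every $q$ outside the finitely many hyperplanes $\ell_{B,i}^Tq=0$ is generic. Indeed, some $B$ satisfies $C_B(t)^{-1}q\ge0$ along a sequence $t\downarrow0$, and (2.3) then gives $\ell_{B,i}^Tq\ge0$.

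**Lemma 2.2** *Let $q$ be generic.*

- (a) *If $t+\|q'-q\|$ is small, the solution of LCP$(M+tI,q')$ has $\bar w=0$ and $w_i=t^{-m_i}(\omega_i+O(t+\|q'-q\|))$.*
- (b) *At any $z$ with $t+h$ small, both $W_i$ and $w_i$ equal $t^{-m_i}(\omega_i+O(t+h))$, and $\bar w=O(h)$.*
- (c) *LCP$(M,q)$ is solvable if and only if $m=0$.*

*Proof* By (2.3), the vector $C_B(t)^{-1}q'$ has the form stated in (a), so it is positive. Uniqueness proves (a).

For (b), replace the smaller of $X_i,Y_i$ by zero, for each $i$. By (2.1), the replaced entries are at most $h$. The resulting pair is within $O(h)$ of $(x,y)$, so it solves LCP$(M+tI,q')$ for some $q'=q+O(h)$. By (a), the entries that were kept are the $W_i$, and they have the stated form.

If $m=0$, then $x(t)$ converges, and its limit solves LCP$(M,q)$. Conversely, a solution $x^*$ of LCP$(M,q)$ also solves LCP$(M+tI,q-tx^*)$ for all $t>0$. Then (a) forces $m=0$. □

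Thus $\|x(t)\|$ has order $t^{-m}$ when $m\ge1$. If $M$ is positive semidefinite, then $t\|x(t)\|^2\le-q^Tx(t)$, so $m\le1$.

## 3 Algorithm

**Algorithm 3.1** (Ma [1])

*Step 0* Take $\delta,\sigma,\gamma\in(0,1)$ and $z^0=(\varepsilon_0,\mu_0,x^0)$ with $\gamma\varepsilon_0,\gamma\mu_0\in(0,\frac12)$ and $\gamma\|H(z^0)\|<1$. Put $\bar u=(\varepsilon_0,\mu_0,0)$, $\hat\sigma=\sigma(1-\gamma\varepsilon_0-\gamma\mu_0)$ and $k=0$.

*Step 1* With $h_k=\|H(z^k)\|$ and $\rho_k=\gamma h_k\min\{1,h_k\}$, solve

$$H(z^k)+H'(z^k)\Delta z^k=\rho_k\bar u. \tag{3.1}$$

*Step 2* Let $\lambda_k$ be the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ for which

$$\|H(z^k+\lambda\Delta z^k)\|\le(1-\hat\sigma\lambda)h_k. \tag{3.2}$$

Put $z^{k+1}=z^k+\lambda_k\Delta z^k$, increase $k$ by one and return to Step 1.

The factor λ on the right of (3.2) is missing from the printed line search in [1], but it is present in the proofs there.

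Put $\beta=1-\hat\sigma$ and $\theta_k=\rho_k\varepsilon_0/\varepsilon_k$. The first two rows of (3.1) keep $\mu_k/\varepsilon_k$ constant. With the index $k$ omitted, (3.1) therefore reads

$$\Delta\varepsilon=-(1-\theta)\varepsilon,\qquad \Delta\mu=-(1-\theta)\mu,$$
$$[D_1+D_2(F'(x)+\varepsilon I)]\Delta x=-\Phi-\Delta\mu\,v-\Delta\varepsilon\,D_2x. \tag{3.3}$$

**Algorithm 3.2** Proceed as in Algorithm 3.1, except that for each trial step λ the vector $\Delta x$ is computed with $\varepsilon+\lambda\Delta\varepsilon$ in place of ε inside the brackets in (3.3).

**Lemma 3.1** *Both algorithms are well defined, and $0<\theta_k\le\bar\theta:=\max\{\beta,\rho_0\}<1$ for all $k$. In particular, $\varepsilon_k$ decreases and $ch_k^2\le\varepsilon_k\le h_k$.*

*Proof* All trial values of ε and μ are positive. The matrices in (3.3) are nonsingular because $M$ is a P₀-matrix. The trial points of the two algorithms form smooth curves with the same tangent at $\lambda=0$. Along either curve, the linearization of $H$ satisfies

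$$\|(1-\lambda)H+\lambda\rho\bar u\|\le(1-\lambda\hat\sigma/\sigma)h. \tag{3.4}$$

Since $\sigma<1$, the line search terminates.

By (3.2), $\rho_{k+1}\le(1-\hat\sigma\lambda_k)\rho_k$. Also $\varepsilon_{k+1}=(1-\lambda_k)\varepsilon_k+\lambda_k\varepsilon_0\rho_k$. Since $\bar\theta\ge1-\hat\sigma$, we get

$$\bar\theta\varepsilon_{k+1}-\varepsilon_0\rho_{k+1}\ge(1-\lambda_k)(\bar\theta\varepsilon_k-\varepsilon_0\rho_k).$$

Induction gives $\theta_k\le\bar\theta$. The remaining assertions follow, using $h_k<1/\gamma$. □

In Algorithm 3.1, put $\Delta y=(M+tI)\Delta x+\Delta\varepsilon\,x$ and $(\mu^+,x^+,y^+)=(\mu+\Delta\mu,x+\Delta x,y+\Delta y)$. Lemma 2.1 applies to each component and gives

$$Y_ix_i^++X_iy_i^+=2\mu\mu^+. \tag{3.5}$$

The true value of $y$ at $z+\lambda\Delta z$ is

$$y+\lambda\Delta y+\lambda^2\Delta\varepsilon\,\Delta x. \tag{3.6}$$

The last term is the error caused by linearizing in ε. We now evaluate its effect. For generic $q$, let $g_i=m\omega_i$ if $i\in B$ and $m_i=m$, and let $g_i=0$ otherwise. Then $g\neq0$ exactly when $m\ge1$.

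**Lemma 3.2** *Let $q$ be generic, and let $z$ be an iterate of Algorithm 3.1 with $t+h$ small. Then, uniformly for $\lambda\in(0,1]$,*

$$\Phi(z+\lambda\Delta z)=(1-\lambda)\Phi(z)-\lambda^2\frac{|\Delta\varepsilon|}{t^{m}}\Big(\frac{|\Delta\varepsilon|}{t}\,g+O(t+h)\Big)+O(\lambda^2h^2).$$

*Proof* Equation (3.5) says that $W_i\bar w_i^++\bar W_iw_i^+=2\mu\mu^+$. Since $\bar W_i\le h^2/W_i$, Lemma 2.2(b) gives

$$|\bar w_i^+|\le Ch^2t^{m_i}\big(1+t^{m_i}|w_i^+|\big). \tag{3.7}$$

By (2.2), $\Delta w=C_B^{-1}(\Delta\varepsilon\,x-\bar C_B\Delta\bar w)$. Let $E$ be the coordinate projection onto $B$. Then $x=Ew+O(h)$ and $w=C_B^{-1}(q+O(h))$. The derivative of $C_B^{-1}$ with respect to $t$ is $C_B^{-1}EC_B^{-1}$. Differentiating (2.3), we obtain

$$(C_B^{-1}x)_i=t^{-m_i-1}\big(-m_i\omega_i+O(t+h)\big).$$

Since $-t\le\Delta\varepsilon<0$, it follows that

$$t^{m_i}\Delta w_i=\frac{|\Delta\varepsilon|}{t}\,m_i\omega_i+O(t+h+\|\bar w^+\|).$$

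Inserting this into (3.7) gives $\|\bar w^+\|\le Ch^2(1+\|\bar w^+\|)$, so $\bar w^+=O(h^2)$. Consequently

$$ct^{-m_i}\le w_i^+\le Ct^{-m_i},\qquad x_i^+y_i^+=O(h^2),\qquad \Delta x=t^{-m}\Big(\frac{|\Delta\varepsilon|}{t}\,g+O(t+h)\Big).$$

In Lemma 2.1 we now have $L\ge c$. Without the last term of (3.6), the new value of $\Phi_i$ would therefore be $(1-\lambda)\Phi_i+O(\lambda^2h^2)$.

That term adds $\lambda^2\Delta\varepsilon\,\Delta x_i\,\phi_b'$, where $\phi_b'\in(0,2)$ is evaluated at an intermediate point. If $g_i>0$, that point has $a\ge ct^{-m}$ and $|b|\le C(h+t^{1-m})$, so $\phi_b'=1+O(t)$. If $g_i=0$, the added term is part of the stated error. □

## 4 Global convergence rate

We first give a bound that needs neither genericity nor solvability.

**Theorem 4.1** *For every P₀-matrix $M$ and every $q$, Algorithm 3.1 satisfies $h_k\le Ck^{-1/(4n)}$ for $k\ge1$. The constant depends only on $n$, on bounds for $\|M\|$ and $\|q\|$, and on $\delta,\sigma,\gamma,\varepsilon_0,\mu_0$.*

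*Proof* Fix an iterate and let $J(s)=D_1+D_2(M+sI)$. Its determinant is

$$d(s)=\sum_{K\subseteq N}\det M_{KK}\prod_{i\in K}(D_2)_{ii}\prod_{i\notin K}(D_1+sD_2)_{ii}.$$

This is a polynomial of degree at most $n$ with bounded nonnegative coefficients. At $s=\varepsilon$ we thus have $c\varepsilon^n\le d\le C$ and $0\le\varepsilon d'\le nd$. The adjugate $A(s)$ of $J(s)$ also has bounded coefficients.

By Euler's identity, $Jx=f:=\Phi-\mu v-D_2q$. This vector is bounded, so $\|x\|\le C/d$. Differentiating $J^{-1}=A/d$ gives $J^{-1}D_2x=(d'/d)x-A'f/d$. Hence (3.3) yields

$$\Delta x=\zeta x+O(h/d),\qquad \zeta:=|\Delta\varepsilon|d'/d .$$

Here $0\le\zeta\le n$ and $\zeta=O(h/d)$. It follows that $\Delta y=\zeta y+O(h/d)$ and $\Delta\mu=\zeta\mu+O(h/d)$. So the increment of $p=(\mu,x_i,y_i)$ is $\Delta p=\zeta p+e$ with $\|e\|\le Ch/d$.

The function $\psi=\phi^2$ is positively homogeneous of degree two and smooth away from the origin, so its gradient is Lipschitz continuous. Expanding at $(1+\lambda\zeta)p$ gives

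$$\psi(p+\lambda\Delta p)\le(1+\lambda\zeta)^2\psi(p)+\lambda(1+\lambda\zeta)\nabla\psi(p)^Te+C\lambda^2\|e\|^2.$$

We have $\nabla\psi(p)^Tp=2\psi(p)$, $\nabla\psi(p)^T\Delta p=-2\psi(p)$ and $\nabla\psi(p)=O(h)$. The right side is therefore at most $(1-\lambda)^2\psi(p)+C\lambda^2h^2/d^2$.

The last term of (3.6) changes Φ by at most $2\lambda^2|\Delta\varepsilon|\|\Delta x\|\le C\lambda^2h/d$. With (3.4), we conclude that for $\lambda\le\frac12$,

$$\|H(z+\lambda\Delta z)\|\le(1-\lambda\hat\sigma/\sigma)h+C\lambda^2h/d^2 .$$

Thus (3.2) holds whenever $\lambda\le cd^2$, and Lemma 3.1 gives $\lambda_k\ge c\varepsilon_k^{2n}\ge ch_k^{4n}$. By (3.2), $h_{k+1}^{-4n}\ge h_k^{-4n}+c$, which proves the bound. □

## 5 Exact rates and quadratic convergence

Write $H^k=H(z^k)$. The next lemma describes the line search when one second-order error dominates.

**Lemma 5.1** *Let $m\ge1$. Suppose that a run of Algorithm 3.1 satisfies*

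$$H(z^k+\lambda\Delta z^k)=(1-\lambda)H^k+\lambda\rho_k\bar u+\lambda^2\kappa_k(\hat g+o(1)) \tag{5.1}$$

*as $k\to\infty$, uniformly for $\lambda\in(0,1]$. Here $\hat g$ is a fixed unit vector and $\kappa_k\asymp\varepsilon_k^{1-m}$. Put $\xi_k=\lambda_k\kappa_k/h_k$. Then*

$$\delta\beta-o(1)\le\xi_k\le\beta+o(1),\qquad \lambda_k\asymp h_k\varepsilon_k^{m-1}\asymp1/k, \tag{5.2}$$

$$\log\frac{h_{k+1}}{h_k}=-\lambda_k(1-\xi_k+o(1)),\qquad \log\frac{\theta_{k+1}}{\theta_k}=\lambda_k(2\xi_k-1-\theta_k+o(1)), \tag{5.3}$$

$$h_k^{2m-1}\asymp\theta_k^{m-1}/k. \tag{5.4}$$

*If $\delta\beta>\frac12$, then $h_k\asymp k^{-1/(2m-1)}$.*

*Proof* By Theorem 4.1, $h_k\to0$. Hence $\rho_k=o(h_k)$ and $\kappa_k/h_k\to\infty$. For a trial step λ, put $\xi=\lambda\kappa_k/h_k$. Then (5.1) becomes

$$H(z^k+\lambda\Delta z^k)=(1-\lambda)H^k+\lambda h_k\big[\xi(\hat g+o(1))+o(1)\big]. \tag{5.5}$$

By the triangle inequality, a step with $\xi\le\beta-o(1)$ is accepted. So $\xi_k\ge\delta\beta-o(1)$, and

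$$H^{k+1}=(1-\lambda_k)H^k+G_k,\qquad G_k=\lambda_kh_k\xi_k(\hat g+o(1)).$$

From $\|G_k\|\le2h_k$ we get $\lambda_k^2\kappa_k=O(h_k)$, so $\lambda_k\to0$. Since $\varepsilon_{k+1}\ge(1-\lambda_k)\varepsilon_k$ and $\varepsilon_k\to0$, we also have $\sum\lambda_k=\infty$.

Fix a large $k_0$ and let $\Pi_k=\prod_{k_0\le j<k}(1-\lambda_j)$. Then

$$H^k/\Pi_k=H^{k_0}+\sum_{k_0\le j<k}G_j/\Pi_{j+1}.$$

The directions of the summands tend to $\hat g$. Their norms are at least $c\lambda_j\varepsilon_j/\Pi_j\ge c\lambda_j\varepsilon_{k_0}$, so the sum of the norms diverges. Hence $H^k/h_k\to\hat g$.

Now bound the norm of (5.5) from below by its inner product with $H^k/h_k$, and from above by the triangle inequality. This gives

$$h_{k+1}=h_k\big[1-\lambda_k+\lambda_k\xi_k(1+o(1))\big].$$

By (3.2), $\xi_k\le\beta+o(1)$. For large $k$ we have $\theta_k=\gamma\varepsilon_0h_k^2/\varepsilon_k$, and

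$$\log(\varepsilon_{k+1}/\varepsilon_k)=-\lambda_k(1-\theta_k+o(1)). \tag{5.6}$$

These relations give (5.3).

Let $u_k=1/(h_k\varepsilon_k^{m-1})$. Since $\xi_k\asymp1$, we have $\lambda_k\asymp1/u_k$. By (5.3) and (5.6), $u_{k+1}-u_k\asymp\lambda_ku_k\asymp1$. Hence $u_k\asymp k$, which proves (5.2) and (5.4).

Finally, let $\delta\beta>\frac12$. By (5.3), for large $k$ the sequence $\theta_k$ increases whenever $\theta_k<\delta\beta-\frac12$, and $\theta_{k+1}/\theta_k\to1$. So $\theta_k$ is bounded away from zero, and (5.4) applies. □

We can now state the main result. For $m\ge1$, define

$$\nu=\frac{1}{\log(1/\delta)}\,\log\frac{m-\delta\beta}{m-\beta},\qquad \alpha=\frac{1-(m-1)\nu}{m}.$$

**Theorem 5.1** *Let $M$ be a P₀-matrix and let $q$ be generic with pole order $m$. Consider any run of Algorithm 3.1.*

- (a) *If $m=0$, then $\lambda_k=1$ and $h_{k+1}\le Ch_k^2$ for all large $k$.*
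- (b) *If $m\ge1$, then $h_k\varepsilon_k^{m-1}\asymp1/k$. In particular, $ck^{-1/m}\le h_k\le Ck^{-1/(2m-1)}$.*
- (c) *If $m\ge1$ and $\nu>1/(2m-1)$, then $h_k\asymp k^{-1/(2m-1)}$. The condition on ν holds whenever $\delta\beta\ge\frac12$.*
- (d) *If $m\ge1$ and $\nu\le1/(2m-1)$, then $h_k\asymp k^{-1/(2m-1)}$ or $h_k=k^{-\alpha+o(1)}$. If $\beta\le\frac12$, then $\nu<1/(2m-1)$ and the second alternative holds.*

*Proof* By Theorem 4.1, $t=\varepsilon_k\le h_k\to0$, so Lemma 3.2 applies for large $k$. If $m=0$, then $g=0$ and $H(z^k+\Delta z^k)=O(h_k^2)$. This proves (a).

Let $m\ge1$. Since $1-\theta_k\ge1-\bar\theta>0$, Lemma 3.2 gives (5.1) with

$$\hat g=-(0,0,g)/\|g\|,\qquad \kappa_k=\|g\|(1-\theta_k)^2\varepsilon_k^{1-m}.$$

Lemmas 5.1 and 3.1 now prove (b).

By (5.4), it remains to find the decay of $\theta_k$. Put $s_k=\log(\kappa_k/h_k)$. By (5.2), $s_k=\log k+O(1)$. By (5.3) and (5.6),

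$$s_{k+1}-s_k=\lambda_k\big(m-\xi_k+O(\theta_k)+o(1)\big).$$

Thus, when $k$ is large and $\theta_k$ is small, $s_k$ increases and

$$\log\frac{\theta_{k+1}}{\theta_k}=(s_{k+1}-s_k)\Big(\frac{2\xi_k-1}{m-\xi_k}+O(\theta_k)+o(1)\Big). \tag{5.7}$$

Let $\xi(s)$ be the unique number in $(\delta\beta,\beta]$ of the form $\delta^je^s$ with $j$ an integer. The function $(2\xi(s)-1)/(m-\xi(s))$ is bounded, has period $\log(1/\delta)$, and has one jump per period. Its mean is

$$\chi=\frac1{\log(1/\delta)}\int_{\delta\beta}^{\beta}\frac{2\xi-1}{m-\xi}\,\frac{d\xi}{\xi}=\frac{(2m-1)\nu-1}{m}.$$

The integral shows that $\chi>0$ if $\delta\beta\ge\frac12$, and that $\chi<0$ if $\beta\le\frac12$.

We have $\xi_k=\lambda_ke^{s_k}$, and $\lambda_k$ is a power of δ. So (5.2) shows that $\xi_k=\xi(s_k)$ unless $s_k$ is within $o(1)$ of a jump. Summing (5.7) therefore gives Riemann sums of this periodic function, with mesh tending to zero. Consequently, for every $\zeta>0$ there are $\theta^*>0$, $k^*$ and $K$ such that

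$$\Big|\log\frac{\theta_b}{\theta_a}-\chi\log\frac ba\Big|\le\zeta\log\frac ba+K \tag{5.8}$$

whenever $k^*\le a\le b$ and $\theta_k\le\theta^*$ for $a\le k<b$.

Suppose that $\chi\ge0$. Since $\theta_{k+1}/\theta_k\to1$, each maximal stretch of indices $k\ge k^*$ with $\theta_k\le\theta^*$ starts at a value $\theta_a\ge c$. If $\chi>0$, then (5.8) with $\zeta<\chi$ shows that $\theta_k$ is bounded away from zero. This proves (c). If $\chi=0$, it gives $\theta_k=k^{o(1)}$.

Suppose that $\chi<0$. If $\liminf\theta_k>0$, the first alternative of (d) holds. Otherwise, take any $\zeta<|\chi|$ and an index $a\ge k^*$ with $\theta_a\le e^{-K}\theta^*$. By induction, (5.8) gives $\theta_b\le\theta^*$ for all $b\ge a$. Since ζ is arbitrarily small, $\theta_k=k^{\chi+o(1)}$.

Whenever $\theta_k=k^{\chi+o(1)}$, relation (5.4) gives $h_k=k^{-\alpha+o(1)}$, because $(1-(m-1)\chi)/(2m-1)=\alpha$. Finally, if $\beta\le\frac12$, then (5.3) gives $\log(\theta_{k+1}/\theta_k)\le-\lambda_k(\theta_k-o(1))$. Since $\sum\lambda_k=\infty$, this forces $\liminf\theta_k=0$. □

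**Remark 5.1** The default parameters of [1] are $\varepsilon_0=\mu_0=0.05$, $\delta=0.9$, $\sigma=0.25$ and $\gamma=0.1$. They give $\delta\beta>0.67$, so the exponents for $m=1,2,3,\dots$ are $1,\frac13,\frac15,\dots$. With $\delta=\beta=\frac12$ and $m=2$, the exponent is instead the irrational number $\frac12\log_2\frac{12}7$.

The slowdown persists on nearby problems with a P-matrix. In the next two theorems, $z^0$ and the parameters are fixed and satisfy Step 0 for $\eta=0$, and hence for all small η.

**Theorem 5.2** *Let $M$ be a P₀-matrix and let $q$ be generic with $m\ge1$. There is $c>0$ such that, for all small $\eta>0$, Algorithm 3.1 applied to LCP$(M+\eta I,q)$ has $h_k>\eta$ for all $k\le c\,\eta^{1/2-m}$.*

*Proof* For small η, the number $\bar\theta$ stays away from 1. Let $a$ and $b$ be the first indices with $\varepsilon_a\le3\eta$ and $\varepsilon_b\le\eta$. Since $\varepsilon_a\ge\varepsilon_0\rho_{a-1}$, we have $h_{a-1}\le C\sqrt\eta$.

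For $a-1\le k<b$ we have $\varepsilon_k\le t\le2\varepsilon_k$. Lemma 3.2 then gives (5.1), with $O(\sqrt\eta)$ in place of $o(1)$ and with $\kappa_k\ge c\varepsilon_k^{1-m}$. Taking the inner product with $\hat g=-(0,0,g)/\|g\|$, we find

$$\tfrac12\lambda_k^2\kappa_k\le\hat g^T(H^{k+1}-H^k)+\lambda_kh_k .$$

By (3.2), $\hat\sigma\lambda_kh_k\le h_k-h_{k+1}$. Summation gives

$$\sum_{a-1\le k<b}\lambda_k^2\varepsilon_k^{1-m}\le C\sqrt\eta .$$

In particular $\lambda_{a-1}$ is small, so $\varepsilon_a\ge2\eta$. Hence $\prod_{a\le k<b}(1-\lambda_k)\le\frac12$. Over the range $a\le k<b$ we thus have $\sum\lambda_k\ge\frac12$ and $\sum\lambda_k^2\le C\eta^{m-1/2}$. The Cauchy–Schwarz inequality gives $b-a\ge c\eta^{1/2-m}$. Finally, $h_k\ge\varepsilon_k>\eta$ for $k<b$. □

Algorithm 3.2 removes the last term of (3.6), and this is enough to remove the slowdown.

**Theorem 5.3** *Let $M$ be a P₀-matrix and let $q$ be generic, with any pole order. There are $\bar\eta>0$, $C$ and $k_0$ such that, for every $\eta\in[0,\bar\eta]$, Algorithm 3.2 applied to LCP$(M+\eta I,q)$ satisfies*

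$$\lambda_k=1,\qquad h_{k+1}\le Ch_k^2\le\tfrac12h_k\qquad(k\ge k_0).$$

*Proof* Let $h$ and η be small, and consider the trial step $\lambda=1$. Put $t^+=\gamma\varepsilon_0h^2+\eta$. The vector $y^+=y+(M+t^+I)\Delta x+\Delta\varepsilon\,x$ is exactly $(M+t^+I)x^++q$. It satisfies (3.5), and hence (3.7). By (2.2) and (2.3),

$$(t^+)^{m_i}w_i^+=\omega_i+O(t^++\|\bar w^+\|).$$

Moreover $t^2\le2h^2+2\eta^2\le Ct^+$. So (3.7) gives $\|\bar w^+\|\le Ch^2(1+\|\bar w^+\|)$. Thus $\bar w^+=O(h^2)$ and $w^+>0$, and

$$|\phi(\mu^+,x_i^+,y_i^+)|\le2|\bar w_i^+|+\sqrt2\,\mu^+=O(h^2).$$

The new values of ε and μ are also $O(h^2)$. Hence there is $\bar h>0$, independent of η, such that the assertion holds as soon as $h_k\le\bar h$.

While $h_k>\bar h$, all trial values of ε and μ are bounded away from zero. The estimate $\|x\|\le C\varepsilon^{-n}$ from the proof of Theorem 4.1 then bounds $x^k$. By compactness, the value of $H$ at the trial point is $(1-\lambda)H^k+\lambda\rho_k\bar u+O(\lambda^2)$, uniformly in $k$ and η. By (3.4), $\lambda_k\ge c$. So this phase has uniformly bounded length. □

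## 6 Examples

The following examples are analyzed exactly, without numerical computation.

**Example 6.1** *Every pole order occurs.* Let $F_1(x)=q_1$ and $F_i(x)=q_i-x_{i-1}$ for $2\le i\le n$. The matrix is strictly triangular, hence P₀. For $B=N$ we have $m_{B,i}=i$ and $\ell_{B,i}=-e_1$. So every $q$ with $q_1<0$ is generic with $m=n$. Smaller values of $m$ are obtained by shortening the chain and adding components $F_i=1$.

When $\delta\beta\ge\frac12$, the worst-case number of iterations on P₀-LCP of order $n$ with bounded data therefore lies between $c\tau^{-(2n-1)}$ and $C\tau^{-4n}$.

**Example 6.2** *Slow convergence on a solvable problem.* This is a chain version of the divergence phenomenon in [11]. Let $m\ge3$, use the variables $x_0,\dots,x_m$, and put

$$F_0=0,\qquad F_1=x_0-1,\qquad F_i=-x_{i-1}\quad(2\le i\le m).$$

The matrix is P₀, and $(1,0,\dots,0)$ is a solution. Assume $\mu_0^2<\varepsilon_0$ and $\delta\beta>\frac12$, as in [1], and start with $x_0\in[0,1)$. We claim that $h_k\asymp k^{-1/(2m-1)}$.

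By (2.1), $Y_0+\varepsilon X_0\ge2\mu\sqrt\varepsilon$. If $x_0\ge0$, then (3.5) gives

$$0\le x_0^+=\frac{2\theta\mu^2+\varepsilon X_0(1-\theta)x_0}{Y_0+\varepsilon X_0}\le(1-\theta)x_0+\theta\mu/\sqrt\varepsilon .$$

The ratio $\mu_k/\sqrt{\varepsilon_k}$ starts below 1 and decreases to zero. So $x_0$ stays in a compact subset of $[0,1)$, and $-1\le\Delta x_0\le o(1)$.

For $i\ge1$, the inequalities $y_i\ge-h$ give successively $x_i\ge c\varepsilon^{-i}$. Then (2.1) gives $y_i=O(h)$, so $\varepsilon^ix_i=1-x_0+O(h)$. As in (3.7), $|y_i^+|\le Ch^2\varepsilon^i(1+\varepsilon^i|x_i^+|)$. We also have $y_i^+=F_i(x^+)+\varepsilon(x_i^+-(1-\theta)x_i)$. Induction on $i$ yields

$$\varepsilon^i\Delta x_i=i(1-\theta)(1-x_0)-\Delta x_0+O(h)\asymp1 .$$

The last two paragraphs of the proof of Lemma 3.2 now apply to the components $1,\dots,m$.

In component 0, all arguments and increments are bounded. The Hessian of $\phi$ is $O(1/\mu)$, so the remainder is $O(\lambda^2/\varepsilon)$ for $\lambda\le\frac12$. The same bound is trivial for $\lambda>\frac12$. Since $m\ge3$, this remainder is $o(\lambda^2\varepsilon^{1-m})$. Hence (5.1) holds with $\hat g=-(0,0,e_m)$ and $\kappa_k=|\Delta\varepsilon|\Delta x_m$, and Lemma 5.1 proves the claim.

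**Example 6.3** *Fast residual decay far from the solution set.* For generic affine problems, superlinear decay of the residual of Algorithm 3.1 signals that a solution is being approached. This fails for nonlinear monotone problems. The construction is in the spirit of the convex counterexamples in [16].

Fix $\delta,\sigma,\gamma$ and $1<b<a\le2$. We use the forcing term $\rho_k=\gamma h_k^a$. All residuals will be below 1, so $a=2$ is Algorithm 3.1.

Put $T_k=\mathrm{diag}(4^k,2^k)$, $P_k=(4^k,2^k)$ and $c_k=c_0^{\,b^k}$, with $c_0>0$ small. On $R^2$ let

$$l_1(u)=u_2-2-0.36(u_1-4),\qquad l_2(u)=u_2-2-0.38(u_1-4).$$

Choose a convex $C^\infty$ function ψ with $\psi(s)=0$ for $s\le0.02$ and $\psi'(s)=s$ for $s\ge0.04$. Define $F=\nabla f$, where

$$f(x)=\sum_{k\ge0}c_k\big[\psi(l_1(T_k^{-1}x))+\psi(l_2(T_k^{-1}x))\big].$$

The sum is locally finite because $l_j(0)<0$. So $f$ is smooth and convex, with bounded Hessian. Since $f\ge0=f(0)$, we have $S=\{x\ge0:f(x)=0\}\ne\emptyset$.

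Let $U_k=\{x:\|T_k^{-1}x-(1,1)\|<0.005\}$. On $U_k$, both $l_j(T_k^{-1}x)$ exceed $0.07$. In every other term, the argument of $l_j$ is $(s^2u_1,su_2)$, where $u=T_k^{-1}x$ and $s\le\frac12$, $s=2$ or $s\ge4$. Substitution gives $l_j<0.02$ in each case. Since $l_j(4,2)=0$, it follows that on $U_k$

$$F(x)=A_k(x-P_{k+1}),\qquad A_k=c_kT_k^{-1}AT_k^{-1},$$

where $A=\sum_j\nabla l_j\nabla l_j^T$ is positive definite. Thus $\|F(x)\|$ has order $c_k2^{-k}$ there, and $A_k\succeq c\,c_k16^{-k}I$.

Take $\varepsilon_0=c_0^2$, $\mu_0\le\varepsilon_0$ and any $x^0\in U_0$. We show by induction that all steps are unit steps, that $x^k\in U_k$, and that $\mu_k\le\varepsilon_k\le c_k^{a/b}$. All constants are independent of $k$ and $c_0$, and $\sup_k64^kc_k^{a/b-1}\to0$ as $c_0\to0$.

Under the induction hypothesis, $\varepsilon_k\|x^k\|$ is negligible compared with $\|F(x^k)\|$. The entries of $x^k$ exceed $\frac12$, so $\Phi=y+O(\|y\|^2+\mu^2)$ and $h_k$ has order $c_k2^{-k}$. By (2.1) and (3.5), $y^+=-Dx^++O(h_k^2)$ for a nonnegative diagonal matrix $D=O(h_k^2)$. Also

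$$y^+=A_k(x^+-P_{k+1})+\varepsilon_k(x^+-x^k)+\varepsilon^+x^k,\qquad \varepsilon^+=\gamma\varepsilon_0h_k^a\le c_{k+1}^{a/b}.$$

Therefore $(A_k+\varepsilon_kI+D)(x^+-P_{k+1})=O(4^kc_k^{a/b})$, and

$$\|x^+-P_{k+1}\|\le C\,64^kc_k^{a/b-1}<0.005 .$$

So $x^+\in U_{k+1}$, and the residual at the new point is $O(c_k^{b-1})h_k$. The unit step is accepted, which completes the induction.

Thus $h_k\to0$ superlinearly. On the other hand, $l_1(T_k^{-1}x)$ is at most $0.04$ on $S$ and exceeds $0.07$ at $x^k$, and its gradient has norm $O(2^{-k})$. Hence $\mathrm{dist}(x^k,S)\ge c\,2^k$.

The argument also allows $\mu_0=0$. The steps are then those of Sun's method [2], with $a$ equal to twice his exponent parameter. His boundedness theorem for monotone Lipschitz continuous $F$ concerns $a=1$, and it therefore extends to no $a\in(1,2]$.

## 7 Conclusions

Treating ε as an independent variable introduces the error $\Delta\varepsilon\,\Delta x$ into each Newton step. On generic P₀-LCP this error is harmless when a solution exists. Otherwise it limits the residual to a power law, whose exponent depends on the pole order of the Tikhonov path and on the line search. Using the new value of ε in the Newton matrix restores quadratic decay on all generic problems, at the cost of one linear system per trial step.

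Two points remain open. For nongeneric $q$, we have not closed the gap between the worst-case exponents $2n-1$ and $4n$. When $m\ge2$, $\beta>\frac12$ and $\nu<1/(2m-1)$, we have not determined which starting points lead to each alternative in Theorem 5.1(d).

## References

1. Ma, C.: A new smoothing and regularization Newton method for P₀-NCP. J. Glob. Optim. **48**, 241–261 (2010)
2. Sun, D.: A regularization Newton method for solving nonlinear complementarity problems. Appl. Math. Optim. **40**, 315–339 (1999)
3. Qi, H.-D.: A regularized smoothing Newton method for box constrained variational inequality problems with P₀-functions. SIAM J. Optim. **10**, 315–330 (2000)
4. Qi, L., Sun, D., Zhou, G.: A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities. Math. Program. **87**, 1–35 (2000)
5. Zhang, L., Han, J., Huang, Z.: Superlinear/quadratic one-step smoothing Newton method for P₀-NCP. Acta Math. Sin. (Engl. Ser.) **21**, 117–128 (2005)
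6. Burke, J., Xu, S.: The global linear convergence of a noninterior path-following algorithm for linear complementarity problems. Math. Oper. Res. **23**, 719–734 (1998)
7. Burke, J., Xu, S.: The complexity of a non-interior path following method for the linear complementarity problem. Report CORR 99-33, University of Waterloo (1999)
8. Hotta, K., Inaba, M., Yoshise, A.: A complexity analysis of a smoothing method using CHKS-functions for monotone linear complementarity problems. Comput. Optim. Appl. **17**, 183–201 (2000)
9. Dai, Y.-H., Diao, R., Liu, X.-W., Zhang, R.-J.: Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming. arXiv:2604.04376 (2026)
10. Huang, Z.-H., Qi, L., Sun, D.: Sub-quadratic convergence of a smoothing Newton algorithm for the P₀- and monotone LCP. Math. Program. **99**, 423–441 (2004)
11. Facchinei, F., Kanzow, C.: Beyond monotonicity in regularization methods for nonlinear complementarity problems. SIAM J. Control Optim. **37**, 1150–1161 (1999)
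12. Sznajder, R., Gowda, M.S.: On the limiting behavior of the trajectory of regularized solutions of a P₀-complementarity problem. In: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods. Kluwer, Dordrecht (1999)
13. Cummins, M., Santamaria, M., O'Donoghue, B.: Strongly monotone central path equations for quadratic cone programs. arXiv:2611.18403 (2026)
14. Byrd, R.H., Curtis, F.E., Nocedal, J.: Infeasibility detection and SQP methods for nonlinear optimization. SIAM J. Optim. **20**, 2281–2299 (2010)
15. Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear Complementarity Problem. Academic Press, Boston (1992)
16. Bolte, J., Pauwels, E.: Curiosities and counterexamples in smooth convex optimization. Math. Program. **195**, 553–603 (2022)
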